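# Poisson Regression with Error Corrupted High Dimensional Features: Minimax Rates at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a $k$-sparse coefficient vector in a Poisson regression whose $p$ features have an unspecified distribution and carry normal errors of variance at most $\sigma^2$. The available $l_2$ error bound is $\sqrt k\{\log(p)/n\}^{1/4}$. We determine the minimax risk for all noise levels at once, up to constants in an exponent. With $r_n=\{k\log(ep/k)/n\}^{1/2}$, $L=\log(1/r_n)$ and $\Lambda=L\log L$, the risk lies between $cr_ne^{c\Psi}$ and $Cr_ne^{C\Psi}$, where $\Psi=\min[L,\{\Lambda\log(1+\sigma^4/\Lambda)\}^{1/2}]$. A polynomial time estimator attains the upper bound. Thus the rate is $r_n$ for bounded noise. The cost of the noise is exponential in $\sigma^2$ only until $\sigma^2$ reaches $\sqrt\Lambda$, and the rate remains $r_n^{1-o(1)}$ exactly when $\log(1+\sigma^2)=o(L/\log L)$. Consistent estimation is possible if and only if $(1+\sigma^4)k\log(ep/k)=o(n)$.

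*Key words and phrases:* Corrected score, hard thresholding, measurement error, minimax rate, Poisson regression.

## 1. Introduction

Counts such as disease cases are often regressed on many features, each of which is known only through a noisy reading. Two practical questions are how many features can be relevant, and how noisy the readings can be, before their effects can no longer be recovered.

For the Poisson model with normal errors, Theorem 1 of Jiang and Ma (2022) bounds the $l_2$ and $l_1$ errors of a penalized corrected likelihood estimator by multiples of
$$
\sqrt k\{\log(p)/n\}^{1/4}\quad\text{and}\quad k\{\log(p)/n\}^{1/4},
$$
provided that $k$ is at most of order $\{n/\log(p)\}^{1/2}$. The noise level enters through the constants of the regularity conditions, and no lower bound is given.

Three difficulties stand in the way of a sharp result. (I) The corrected score has heavy tails, so its sample average concentrates poorly. (II) Its variance grows exponentially with the noise. If $W=X+U$ and $U\sim N(0,\Omega)$, the unbiased surrogate $\exp(\beta^\top W-\beta^\top\Omega\beta/2)$ for $\exp(\beta^\top X)$ has conditional variance $e^{2\beta^\top X}(e^{\beta^\top\Omega\beta}-1)$. This is already of order $n$ when $\beta^\top\Omega\beta=\log n$. (III) An asymptotic information bound cannot tell whether such a cost is necessary at a given $n$. A least favorable perturbation of the feature distribution may be too large to use at that sample size.

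For (I), we combine medians of block means with hard thresholding, so that only variances have to be controlled. For (II), we give up exact unbiasedness. Truncating Euler's product for the hyperbolic sine yields a residual that has degree $2d+1$ in the linear predictor and uses only counts up to $3m$. Its bias decays exponentially in the *product* $md$, whereas the logarithm of its variance is a *sum* of a cost in $m$ and a cost in $d$. For (III), we construct perturbations of size $e^{O(md)}$, which show that this trade-off is optimal.

To state the result, let
$$
r_n=\Big\{\frac{k\log(ep/k)}{n}\Big\}^{1/2},\qquad L=\log(1/r_n),\qquad \Lambda=L\log L,
$$
$$
\Psi=\min\Big[L,\ \big\{\Lambda\log(1+\sigma^4/\Lambda)\big\}^{1/2}\Big]. \tag{1.1}
$$
For $2\le k\le p$, $L\ge3$ and every $\sigma\ge0$, the minimax $l_2$ risk $\mathcal R$ satisfies
$$
c\,r_ne^{c\Psi}\le \mathcal R\le C\,r_ne^{C\Psi}. \tag{1.2}
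$$
For bounded noise, (1.2) replaces the fourth root by a square root and allows $k\log(ep/k)$ to be of order $n$. The main contribution is the dependence on $\sigma$. For example, let $k\log(ep/k)\le n^{0.9}$ and $\sigma^2=(\log n)^2$. Then $e^{\sigma^2}$ exceeds every power of $n$, yet the risk exceeds $r_n$ by a factor whose logarithm is only of order $\sqrt{\log n}\,\log\log n$.

Section 2 reviews earlier work, and Section 3 defines the estimator. Section 4 gives the upper and lower bounds. Section 5 studies the iterates, and Section 6 concludes. The main text explains the ideas, and the Appendix contains all proofs.

## 2. Related Works

Sparse linear regression with noisy features is treated by Loh and Wainwright (2012), Belloni, Rosenbaum and Tsybakov (2017), and Datta and Zou (2017). In that model the correction is quadratic, and the noise has a polynomial cost. Dang, Patil and Rinaldo (2026) obtain minimax rates for linear prediction as the noise vanishes.

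For Poisson regression in fixed dimension, the standard methods that leave the feature distribution unspecified are the conditional score (Stefanski and Carroll (1987)) and the corrected score (Stefanski (1989); Nakamura (1990)). Both are exactly unbiased. Huang (2014) documents the instability of the corrected score under sizable errors. Sørensen, Frigessi and Thoresen (2015) propose a Lasso version of the conditional score.

The closest results are those of Jiang and Ma (2022) and Jiang et al. (2023). The second paper adds nonconvex penalties, variable selection and tests. Its general error bounds, Theorems 1 and 2 there, are again of order $\sqrt k\lambda$ with $\lambda$ at least of order $\{\log(p)/n\}^{1/4}$. We know of no earlier characterization of the risk in this model when the noise level grows.

Several of our tools are borrowed. The complex variable correction in (3.1) is due to Stefanski (1989). Hard thresholding at an enlarged sparsity level is analyzed by Jain, Tewari and Kar (2014). It is combined with median-of-means gradients by Liu, Li and Caramanis (2019) and Zhou et al. (2026). Growing batches appear in Friedlander and Schmidt (2012). Nearly unbiased moment conditions are used for panel data by Dhaene and Weidner (2023). Pairing polynomial approximation with moment matching is familiar from functional estimation (Cai and Low (2011); Wu and Yang (2016)). The new ingredients are the residual (3.4), the perturbation in Lemmas 4 and 5, and the rate to which they lead.

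## 3. Model and Estimator

We observe $n$ independent copies of $(W,Y)$. Given $X\in\mathbb R^p$, the count $Y$ is Poisson with mean $\exp(\beta_0^\top X)$. The reading is $W=X+U$, where $U\sim N(0,\Omega)$ is independent of $(X,Y)$. The matrix $\Omega$ is known, may be singular, and satisfies $\|\Omega\|_2\le\sigma^2$. The distribution of $X$ is unknown.

We call $\psi(y,z)$ a *residual* if it is $\psi_0(y,z)=e^z-y$, or if it is a polynomial in $z$ whose coefficients are bounded real functions of $y$. With $Z'\sim N(0,1)$, define
$$
\widetilde\psi(y,z)=E\,\psi\{y,z+i(\beta^\top\Omega\beta)^{1/2}Z'\},
$$
$$
S(\beta)=\widetilde\psi(Y,\beta^\top W)\,W-\partial_z\widetilde\psi(Y,\beta^\top W)\,\Omega\beta. \tag{3.1}
$$
Then $E\{S(\beta)\mid X,Y\}=\psi(Y,\beta^\top X)X$; see Section A.1. Writing $\pi_y(\theta)=\exp(y\theta-e^\theta)/y!$, we have
$$
G(\beta)\equiv E\,S(\beta)=E\{P(\beta^\top X,\beta_0^\top X)X\},\qquad P(z,\theta)=\sum_{y\ge0}\psi(y,z)\pi_y(\theta). \tag{3.2}
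$$
For $\psi_0$, the score $S$ is the gradient of the loss of Jiang and Ma (2022). We use it when the noise is small.

For large noise, fix positive integers $m$ and $d$. Let $g$ be the density of $m$ plus a sum of independent variables, of which $m$ are uniform on $[0,1]$ and $md$ are uniform on $[0,1/d]$. Thus $g$ is a spline supported on $[m,3m]$. Let
$$
Q(w)=w\prod_{l=1}^d\Big(1+\frac{w^2}{4\pi^2l^2}\Big), \tag{3.3}
$$
and, with $\partial$ denoting differentiation of $g$, set
$$
\psi_{m,d}(y,z)=y!\,\{Q(z+\partial)g\}(y)=y!\sum_{a=0}^{2d+1}\frac{Q^{(a)}(z)}{a!}\,g^{(a)}(y). \tag{3.4}
$$

The motivation is that the infinite version of (3.3) is $2\sinh(w/2)$. It formally gives the residual $y!\{e^{z/2}g(y+\frac12)-e^{-z/2}g(y-\frac12)\}$, whose Poisson mean telescopes to zero at $z=\theta$. Truncation removes the exponentials that cause the large variance. It keeps the zeros $2\pi il$, $|l|\le d$, and these suffice to remove almost all of the bias.

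Let $\mathcal T_K$ retain the $K$ coordinates of largest absolute value, and set the others to zero. The inputs $0<a_1\le a_2$ below are curvature bounds, specified in Lemma 2.

**Algorithm 1.** *Inputs:* the data, $\Omega$, $k$, $\psi$, $a_1$, $a_2$.

1. Set $\gamma=a_1/a_2$, $\rho=1-\gamma/2$, $K=\min(p,k+\lceil4k/\gamma^2\rceil)$, $q=2\log(ep/k)$, $B=2\lceil q\rceil+1$ and $\beta^0=0$. Let $T$ be the smallest nonnegative integer with $(1-\rho)\rho^Tn<B$.
2. For $t=1,\dots,T$:
   - Form $B$ disjoint blocks of unused observations, each of size $n_t=\lfloor(1-\rho)\rho^{T-t}n/B\rfloor$.
   - Let $\widehat G_t$ be the coordinatewise median of the $B$ block averages of $S(\beta^{t-1})$.
   - Let $\beta^t$ be the projection of $\mathcal T_K(\beta^{t-1}-\widehat G_t/a_2)$ onto the unit $l_2$ ball.
3. Return $\widehat\beta=\mathcal T_k(\beta^T)$.

The algorithm is well defined, because $n_t\ge1$ and $\sum_tBn_t\le n$.

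## 4. Statistical Properties

### 4.1. Definition and regularity conditions

We assume the following for constants $\alpha>0$ and $M_0<\infty$.

**(C1)** The vector $\beta_0$ has at most $k$ nonzero entries, and $\|\beta_0\|_2\le1$.

**(C2)** For every unit vector $v$, $E(v^\top X)^2\ge\alpha$ and $E\exp(4|v^\top X|)\le M_0$.

A bound $\|\beta_0\|_2\le b_0$ reduces to (C1) on multiplying the features by $b_0$. Condition (C2) holds for sub-Gaussian feature vectors with a nondegenerate second moment matrix, and it allows an intercept. Jiang and Ma (2022) use eigenvalue bounds for $E\{\exp(\beta^\top X)XX^\top\}$ and conditional tail conditions, which they verify for bounded $\|\Omega\|_2$. We do not claim that either set of conditions contains the other. Ours places no restriction on the noise level.

Throughout, $c$ and $C$ are positive constants that depend at most on $\alpha$ and $M_0$, and they may change from line to line. For a random vector $v$, let $[v]_q=(E\|v\|_2^q)^{1/q}$, with $q=2\log(ep/k)$. Write
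$$
\dot G(\beta)=E\{\partial_zP(\beta^\top X,\beta_0^\top X)XX^\top\}.
$$

**Definition 1.** A residual is *$(\varepsilon,a_1,a_2,V)$-regular* if $\|G(\beta_0)\|_2\le\varepsilon$ and, for all $\|\beta\|_2\le1$, the eigenvalues of $\dot G(\beta)$ lie in $[a_1,a_2]$ and $\max_jE\,S_j(\beta)^2\le V^2$.

Only population quantities appear in this definition. No condition on a sample Hessian is needed.

### 4.2. Statistical consistency

Let $H(w)=\int e^{ws}g(s)\,ds$. For the residual $\psi_{m,d}$, Poisson summation gives
$$
P(z,\theta)=e^{-e^\theta}\sum_{l\in\mathbb Z}Q(z-\theta-2\pi il)\,H(\theta+2\pi il). \tag{4.1}
$$
At $z=\theta$, the terms with $|l|\le d$ vanish, and the others are small because $g$ is smooth. In the derivative with respect to $z$, the positive term $l=0$ dominates. The first lemma quantifies both facts.

**Lemma 1.** *There is an absolute constant $m_0$ such that the following hold for $\psi=\psi_{m,d}$ whenever $m\ge m_0$ and $1\le d\le(m\log m)/40$.*

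(a) *$|\partial_z^a\psi(y,z)|\le m^{4m}e^{|z|/2}$ for all integers $a,y\ge0$ and real $z$.*

(b) *$|P(\theta,\theta)|\le m^{4m}e^{-md}$ for all real $\theta$.*

(c) *For all real $z$, we have $\partial_zP(z,\theta)\ge\frac12\exp(-e^\theta-3m|\theta|)$ if $|\theta|\le m^{1/4}$, and $|\partial_zP(z,\theta)|\le\exp(|z|/2-m^{5/4}/2)$ otherwise.*

These bounds are pointwise, so we can integrate them against any feature distribution.

**Lemma 2.** *Assume (C1) and (C2), and let $b=\frac12\log(3M_0/\alpha)$.*

(a) *The residual $\psi_0$ is regular with*
$$
\varepsilon=0,\quad a_1=\alpha e^{-b}/2,\quad a_2=M_0,\quad V^2=6M_0(1+\sigma^2)^2e^{\sigma^2}.
$$

(b) *There is $m_1=m_1(\alpha,M_0)$ such that, for $m\ge m_1$ and $1\le d\le(m\log m)/40$, the residual $\psi_{m,d}$ is regular with*
$$
\varepsilon=M_0m^{4m}e^{-md},\quad a_1=m^{-m},\quad a_2=M_0m^{4m},
$$
$$
V^2=2M_0m^{8m}(1+\sigma^2)^2(1+2\sigma^2/d)^{2d+1}.
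$$

**Lemma 3.** *Under (C1), Algorithm 1 with an $(\varepsilon,a_1,a_2,V)$-regular residual satisfies*
$$
[\widehat\beta-\beta_0]_q\le\frac{8\varepsilon}{a_1}+C\Big(\frac{a_2}{a_1}\Big)^{3/2}\Big(1+\frac V{a_1}\Big)r_n,
$$
*where $C$ is absolute.*

For $\psi_{m,d}$, Lemmas 2 and 3 give
$$
[\widehat\beta-\beta_0]_q\le Cm^{13m}\big\{e^{-md}+(1+\sigma^2)(1+2\sigma^2/d)^{d+1}r_n\big\}. \tag{4.2}
$$
We therefore balance $m\log m$ against $d\log(1+2\sigma^2/d)$, subject to $md\ge L$. With a sufficiently large constant $L_0=L_0(\alpha,M_0)$, the final estimator is defined as follows.

- If $\sigma^4\le\Lambda$, run Algorithm 1 with $\psi_0$.
- If $\sigma^4>\Lambda$, $L\ge L_0$ and $\Psi<L$, run it with $\psi_{m,d}$, where $m=\lceil20\Psi/\log L\rceil$ and $d=\lceil L/m\rceil$.
- Otherwise, return $\widehat\beta=0$.

**Theorem 1.** *Assume (C1) and (C2). For all $1\le k\le p$, $L\ge3$ and $\sigma\ge0$, this estimator satisfies*
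$$
[\widehat\beta-\beta_0]_q\le Ce^{C\Psi}r_n.
$$
*In particular, with probability at least $1-\{k/(ep)\}^2$,*
$$
\|\widehat\beta-\beta_0\|_2\le Ce^{C\Psi}\sqrt{\frac{k\log(ep/k)}n},\qquad
\|\widehat\beta-\beta_0\|_1\le Ce^{C\Psi}k\sqrt{\frac{\log(ep/k)}n}.
$$

Since $\Psi\le\sigma^2$, the factor $e^{C\Psi}$ is a constant for bounded noise. Moreover, $r_n^{1/2}\le C\sqrt k\{\log(p)/n\}^{1/4}$ for $p\ge2$. Hence, as $r_n\to0$, both bounds are of smaller order than those of Jiang and Ma (2022) whenever $\Psi=o(L)$.

### 4.3. Optimality

Let $\mathcal R=\inf_{\widehat\beta}\sup E\|\widehat\beta-\beta_0\|_2$. Here $\Omega=\sigma^2I_p$, the infimum is over all estimators, and the supremum is over all $\beta_0$ and feature distributions that satisfy (C1) and (C2).

To bound $\mathcal R$ from below, we hide a change in $\beta_0$ behind a change in the feature distribution. In terms of Laplace transforms, this calls for a function that behaves like $s-y$ near each integer $y\le m$. The next lemma provides one whose coefficients are of size $e^{O(md)}$.

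**Lemma 4.** *There is an absolute constant $C_1\ge1$ with the following property. For all integers $m\ge C_1$ and $d\ge1$, there is a function $F(s)=\sum_{j=0}^Nb_je^{-js/m}$, with real $b_j$, $N\le C_1md$ and $\sum_j|b_j|\le e^{C_1md}$, such that $D_y(w)=F(y+w)-w$ satisfies*

(a) *$|D_y^{(a)}(0)|\le(C_1d)^a$ for all integers $y,a\ge0$;*

(b) *$|D_y^{(a)}(0)|\le a!\,e^{-md/2}$ for all integers $0\le y\le m$ and $0\le a\le d$.*

The coefficients $b_j$ define a perturbation that leaves almost no information about $\beta_0$ in the data.

**Lemma 5.** *Let $C_2=4eC_1^2$, $m\ge8C_1$, $1\le d\le\sigma^2/(2C_2)$ and $\tau=\sigma/2$. There are a symmetric, finitely supported random variable $\Theta$ and a function $f$ with*
$$
E\Theta^2\ge\tfrac14,\qquad Ee^{8|\Theta|}\le2e^8,\qquad Ef(\Theta)=0, \tag{4.3}
$$
*and $\sup|f|\le e^{Cmd}$ for an absolute $C$, such that the following holds. If $Y$ given $\Theta$ is Poisson with mean $e^\Theta$, and $Z\sim N(0,1)$ is independent of $(\Theta,Y)$, then*
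$$
\mathcal I\equiv E\Big(\big[E\{f(\Theta)-Z/\tau\mid Y,\Theta+\tau Z\}\big]^2\Big)\le3e^{-md}+\Big(\frac{C_2d}{\sigma^2}\Big)^d+\frac{e^{d+m}}{m!}.
$$

This perturbation can be used as long as $md$ is a small multiple of $L$. The same balance as in (4.2) then appears from the other side.

**Theorem 2.** *Let $\alpha\le1/2$ and $M_0\ge e^{20}$. There is an absolute constant $c>0$ such that, for all $2\le k\le p$, $L\ge3$ and $\sigma\ge0$,*
$$
\mathcal R\ge ce^{c\Psi}r_n.
$$

**Corollary 1.** *Under the conditions of Theorem 2, consider any sequence of problems with $r_n\to0$.*

(a) *If $\sigma=O(1)$, then $\mathcal R\asymp r_n$.*

(b) *If $\sigma\to\infty$ and $\sigma^2=O(\sqrt{L\log L})$, then $\log(\mathcal R/r_n)\asymp\sigma^2$.*

(c) *If $\sigma^2=L^a$ for a fixed $a>1/2$, then $\log(\mathcal R/r_n)\asymp\sqrt L\log L$.*

(d) *$\mathcal R=r_n^{1-o(1)}$ if and only if $\log(1+\sigma^2)=o(L/\log L)$.*

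When $\Psi$ is comparable to $L$, Theorems 1 and 2 do not decide whether the risk tends to zero. A residual that is linear in $z$ settles this question.

**Theorem 3.** *Fix $\alpha\le1/2$ and $M_0\ge e^{20}$. Along any sequence of $(n,p,k,\sigma)$ with $2\le k\le p$,*
$$
\mathcal R\to0\quad\text{if and only if}\quad\frac{(1+\sigma^4)\,k\log(ep/k)}n\to0.
$$

## 5. Algorithmic Convergence

Our estimator is the output of a finite iteration, so there is no separate optimization error. The iterates approach $\beta_0$ geometrically from the starting point zero, until they reach the statistical accuracy of the current batch.

**Theorem 4.** *Under the conditions of Lemma 3, for $0\le t\le T$,*
$$
[\beta^t-\beta_0]_q\le\rho^t+\frac{4\varepsilon}{a_1}+C\gamma^{-3/2}\,\frac V{a_1}\,\rho^{-(T-t)/2}\,r_n,
$$
*where $C$ is absolute.*

**Remark 1.** Each observation enters at most one score evaluation, and $T\le n$. In Theorem 1, $m$ and $d$ are at most $\log n$. The spline $g$ is a linear combination of at most $(m+1)(md+1)$ truncated powers, so the coefficients in (3.4) can be tabulated in advance. The total number of arithmetic operations and function evaluations is therefore polynomial in $n$ and $p$, uniformly in $\sigma$.

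## 6. Conclusion

Sparse Poisson regression with normal errors of bounded variance has the same rate as its error-free counterpart. Moderately large errors have an unavoidable exponential cost. Beyond $\sigma^2\asymp\sqrt{L\log L}$, a slightly biased estimating equation reduces the cost to the much smaller order in (1.1), and no estimator can improve the order of this exponent.

The constants in the two exponents of (1.2) are not matched. The numerical constants in Lemma 1 are large, and we make no claim about performance in small samples. The tuning uses $k$, $\alpha$ and $M_0$. Sharp constants and data-driven tuning remain open.

## Appendix

### A.1. Preliminary bounds

Let $e_N(x)=\sum_{a=0}^Nx^a/a!$. For $x,x'\ge0$,
$$
e_N(x+x')\le e^xe_N(x'),\qquad e_N(x)\le(1+ex/N)^N. \tag{A.1}
$$
Both follow by comparing coefficients. For the second, use $N(N-1)\cdots(N-a+1)\ge(N!)^{a/N}\ge(N/e)^a$.

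Since $\max(1,x^2)\le e^{2|x|}$, Condition (C2) and the Cauchy–Schwarz inequality give
$$
E\big[\max\{1,(v^\top X)^2\}\,e^{2|\beta^\top X|}\big]\le M_0\qquad(\|v\|_2,\|\beta\|_2\le1). \tag{A.2}
$$

Fix $\|\beta\|_2\le1$, and write $\beta^\top U=sZ$, where $Z\sim N(0,1)$ and $s^2=\beta^\top\Omega\beta\le\sigma^2$. The Hermite polynomials $\mathrm{He}_a(x)=E(x+iZ')^a$ are orthogonal under the standard normal law, with $E\,\mathrm{He}_a(Z)^2=a!$. Taylor expansion gives
$$
\widetilde\psi(Y,\beta^\top W)=\sum_{a\ge0}\partial_z^a\psi(Y,\beta^\top X)\frac{s^a}{a!}\mathrm{He}_a(Z). \tag{A.3}
$$
For $\phi=\phi(\beta^\top U)$, Gaussian integration by parts gives
$$
E\{\phi U_j-(\Omega\beta)_j\phi'\}=0,\qquad E\{\phi U_j-(\Omega\beta)_j\phi'\}^2=\Omega_{jj}E\phi^2+(\Omega\beta)_j^2E\phi'^2.
$$
Apply these identities conditionally on $(X,Y)$, with $\phi=\widetilde\psi(Y,\beta^\top X+\cdot)$. The first identity and (A.3) prove (3.2). The second identity and (A.3) give
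$$
E\,S_j(\beta)^2\le2E\{(X_j^2+\sigma^2)\Gamma_0\}+2\sigma^4E\,\Gamma_1,\qquad
\Gamma_l=\sum_{a\ge0}\frac{\sigma^{2a}}{a!}\{\partial_z^{a+l}\psi(Y,\beta^\top X)\}^2. \tag{A.4}
$$

### A.2. Proof of Lemma 1

Throughout, $m$ exceeds a sufficiently large absolute constant. With $h_0(w)=(e^w-1)/w$,
$$
H(w)=e^{mw}h_0(w)^mh_0(w/d)^{md}.
$$
The function $Q(z+\partial)g$ is twice continuously differentiable and is supported on $[m,3m]$. Integration by parts gives $\int e^{ws}\{Q(z+\partial)g\}(s)\,ds=Q(z-w)H(w)$. Poisson summation applied to $e^{\theta s}\{Q(z+\partial)g\}(s)$ now proves (4.1).

By Euler's product, the coefficients of $Q$ are nonnegative and are bounded by those of $2\sinh(w/2)$. Hence, for complex $w$ and real $\xi$,
$$
|Q^{(a)}(w)|\le2e_{2d+1}(|w|/2),\qquad Q'(\xi)\le e_{2d}(|\xi|/2)\le\min\{e^{|\xi|/2},(1+|\xi|/d)^{2d}\}. \tag{A.5}
$$

*Part (a).* Fourier inversion gives
$$
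\partial_z^a\psi(y,z)=\frac{y!}{2\pi}\int Q^{(a)}(z-i\xi)H(i\xi)e^{-i\xi y}\,d\xi.
$$
By (A.1) and (A.5), $|Q^{(a)}(z-i\xi)|\le2e^{|z|/2}(1+|\xi|/d)^{2d+1}$. Also $|H(i\xi)|\le\min(1,2d/|\xi|)^{md}$, and $md\ge2d+3$. The integrand is therefore at most $2e^{|z|/2}3^{2d+1}\min(1,2d/|\xi|)^2$ in modulus. The last factor integrates to $8d$, so
$$
|\partial_z^a\psi(y,z)|\le y!\,e^{5d}e^{|z|/2}\,1(m\le y\le3m). \tag{A.6}
$$
Part (a) follows, because $(3m)!\,e^{5d}\le(3m)^{3m}m^{m/8}\le m^{4m}$.

*Part (b).* At $z=\theta$, only the terms with $|l|>d$ contribute to (4.1). For these,
$$
|Q(2\pi il)|\le2\pi|l|\Big(\frac{|l|^d}{d!}\Big)^2\le2\pi|l|\Big(\frac{e|l|}d\Big)^{2d}.
$$
For $w=\theta+2\pi il$, we have $|h_0(w)|\le\max(1,e^\theta)$ and $|h_0(w/d)|\le\max(1,e^{\theta/d})\,d/(\pi|l|)$. Hence $|H(w)|\le\max(1,e^{3m\theta})\{d/(\pi|l|)\}^{md}$. Since $e^{-\lambda}\max(1,\lambda^{3m})\le(3m)!$ for $\lambda>0$,
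$$
|P(\theta,\theta)|\le(3m)!\,4\pi e^{2d}\pi^{-md}\sum_{l>d}l\,(d/l)^{(m-2)d}\le(3m)!\,4\pi d\,e^{2d}\pi^{-md}.
$$
The last step compares the sum with an integral. Because $\pi>e$, the right side is at most $m^{4m}e^{-md}$.

*Part (c), large $|\theta|$.* Let $|\theta|>m^{1/4}$ and $m\le y\le3m$. Then $y\theta-e^\theta\le-m^{5/4}$. This is immediate for $\theta<0$, and for $\theta>0$ it follows from $e^\theta\ge4\theta^5\ge4m\theta$. By (A.6),
$$
|\partial_zP(z,\theta)|\le3m\,e^{5d}\exp(|z|/2-m^{5/4})\le\exp(|z|/2-m^{5/4}/2).
$$

*Part (c), small $|\theta|$.* By Rolle's theorem on the imaginary axis, $Q'(w)=\prod_{l=1}^d(1+w^2/y_l^2)$ for some $y_l>0$. For real $x$ and $\xi$,
$$
|y_l^2+(x+i\xi)^2|\le y_l^2+x^2+\xi^2\le(y_l^2+x^2)(1+\xi^2/y_l^2).
$$
Thus $|Q'(x+i\xi)|\le Q'(x)Q'(\xi)$. Differentiating (4.1), we obtain
$$
\partial_zP(z,\theta)\ge e^{-e^\theta}H(\theta)Q'(z-\theta)\Big\{1-2\sum_{l\ge1}\omega(2\pi l)\Big\},\qquad
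\omega(\xi)=\frac{Q'(\xi)|H(\theta+i\xi)|}{H(\theta)}. \tag{A.7}
$$
We have $|e^{x+iy}-1|^2=(e^x-1)^2+4e^x\sin^2(y/2)$ and $(e^x-1)^2\ge x^2e^x$. Therefore
$$
\frac{|h_0(x+iy)|^2}{h_0(x)^2}\le\frac{x^2+4\sin^2(y/2)}{x^2+y^2}\le1.
$$
For $\xi=2\pi l$ with $l\ge1$, and $|\theta|\le m^{1/4}$, it follows that
$$
\frac{|H(\theta+i\xi)|}{H(\theta)}\le\Big(1+\frac{\xi^2}{\sqrt m}\Big)^{-m/2}\min\Big(1,\frac{\theta^2+4d^2}{\theta^2+\xi^2}\Big)^{md/2}. \tag{A.8}
$$

First let $2\pi\le\xi\le(m\log m)/4$. The quantity $(m/2)\log(1+\xi^2/\sqrt m)$ is at least

- $\sqrt m\,\xi^2/4$ if $\xi\le m^{1/4}$,
- $(m\log2)/2$ if $m^{1/4}\le\xi\le\sqrt m$,
- $(m\log m)/4$ if $\xi\ge\sqrt m$.

In each case it is at least $\xi$. By (A.5) and (A.8), $\omega(\xi)\le e^{-\xi/2}$.

Next let $\xi>(m\log m)/4$, and put $d_*=\max(d,m^{1/4})$. Then $\xi\ge10d_*$ and $1+\xi/d\le2m^{1/4}\xi/d_*$. The second factor in (A.8) is at most $(3d_*/\xi)^{md}$. Hence
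$$
\omega(\xi)\le\{36\sqrt m\,(3d_*/\xi)^{m-2}\}^d\le\{324\sqrt m\,d_*^2\,(0.3)^{m-4}\xi^{-2}\}^d\le\xi^{-2}.
$$

The two ranges give $2\sum_{l\ge1}\omega(2\pi l)\le2/(e^\pi-1)+1/12<1/2$. Finally, $Q'\ge1$ on the real line and $H(\theta)\ge e^{-3m|\theta|}$, so (A.7) proves the claim. ∎

### A.3. Proof of Lemma 2

Let $\|\beta\|_2\le1$, $\|v\|_2=1$ and $\mathcal E=\{|\beta^\top X|\le b,\ |\beta_0^\top X|\le b\}$. By (C2), $\Pr(\mathcal E^c)\le2M_0e^{-4b}$ and $E(v^\top X)^4\le M_0$. Therefore
$$
E\{(v^\top X)^21_{\mathcal E}\}\ge\alpha-\sqrt2M_0e^{-2b}\ge\alpha/2. \tag{A.9}
$$

For $\psi_0$, we have $P(z,\theta)=e^z-e^\theta$. Thus $\varepsilon=0$, and (A.9) and (A.2) give $a_1$ and $a_2$. With $z=\beta^\top X$ and $\theta=\beta_0^\top X$,
$$
E(\Gamma_0\mid X)\le e^{2z+\sigma^2}+e^{2\theta}+e^\theta,\qquad\Gamma_1=e^{2z+\sigma^2}.
$$
Then (A.4) and (A.2) give $V$.

For $\psi_{m,d}$, parts (b) and (a) of Lemma 1, together with (A.2), give $\varepsilon$ and $a_2$. If $m^{1/4}\ge b$, part (c) and (A.9) give
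$$
v^\top\dot G(\beta)v\ge\frac\alpha4\exp(-e^b-3mb)-M_0\exp(-m^{5/4}/2).
$$
This exceeds $m^{-m}$ for large $m$. Finally, Lemma 1(a) and (A.1) bound both $\Gamma_0$ and $\Gamma_1$ by
$$
m^{8m}e^{|\beta^\top X|}e_{2d+1}(\sigma^2)\le m^{8m}e^{|\beta^\top X|}(1+2\sigma^2/d)^{2d+1}.
$$
Again, (A.4) and (A.2) give $V$. ∎

### A.4. Proofs of Theorem 4 and Lemma 3

*Thresholding.* For $x\in\mathbb R^p$, let $I$ be the union of the support of $\beta_0$ and the indices retained by $\mathcal T_K(x)$. Then $|I|\le s_*\equiv7k/\gamma^2$.

Suppose $K<p$. The vector $x_I-\mathcal T_K(x)$ has at most $k$ nonzero entries, each no larger in magnitude than any retained entry. At least $K-k$ retained entries lie outside the support of $\beta_0$. Hence
$$
\|x_I-\mathcal T_K(x)\|_2^2\le\frac k{K-k}\|(x-\beta_0)_I\|_2^2,
$$
and so
$$
\|\mathcal T_K(x)-\beta_0\|_2\le(1+\gamma/2)\|(x-\beta_0)_I\|_2. \tag{A.10}
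$$
If $K=p$, then (A.10) is trivial.

*One step.* For $\|\beta\|_2\le1$, we have $G(\beta)-G(\beta_0)=A(\beta-\beta_0)$, where $A$ is the average of $\dot G$ over the segment from $\beta_0$ to $\beta$. This matrix is symmetric, with eigenvalues in $[a_1,a_2]$, so $\|I_p-A/a_2\|_2\le1-\gamma$.

Projection onto the unit ball does not increase the distance to $\beta_0$. Let $\Delta=\widehat G_t-G(\beta^{t-1})$. Since $(1+\gamma/2)(1-\gamma)\le\rho$, inequality (A.10) yields
$$
\|\beta^t-\beta_0\|_2\le\rho\|\beta^{t-1}-\beta_0\|_2+\frac2{a_2}(\varepsilon+\|\Delta_I\|_2). \tag{A.11}
$$

*Gradient error.* Condition on $\beta^{t-1}$, and let $\varsigma=V/\sqrt{n_t}$. If $|\Delta_j|>x$, then at least $B/2$ block averages deviate from their mean by more than $x$. Chebyshev's inequality and a union bound give $\Pr(|\Delta_j|>x)\le(2\varsigma/x)^B$ for $x\ge2\varsigma$. Since $B\ge2q$, integration gives $E|\Delta_j|^q\le2(2\varsigma)^q$.

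By Hölder's inequality, $\|\Delta_I\|_2\le s_*^{1/2-1/q}\|\Delta\|_q$. Also $(p/s_*)^{1/q}\le\sqrt e$ and $n_t\ge\gamma\rho^{T-t}n/(4B)$. Therefore
$$
[\Delta_I]_q\le C\sqrt{s_*}\,\varsigma\le C\gamma^{-3/2}V\rho^{-(T-t)/2}r_n.
$$

*Iteration.* Apply Minkowski's inequality to (A.11), and iterate from $\|\beta^0-\beta_0\|_2\le1$. Using $a_2\gamma=a_1$, $\sum_{j\ge0}\rho^j=2/\gamma$ and $\sum_{j\ge0}\rho^{j/2}\le4/\gamma$, we obtain Theorem 4.

By the definition of $T$, $\rho^T\le\rho^{T/2}\le\{2B/(\gamma n)\}^{1/2}\le C\gamma^{-1/2}r_n$. Moreover, $\widehat\beta$ is a best $k$-sparse approximation of $\beta^T$, so $\|\widehat\beta-\beta_0\|_2\le2\|\beta^T-\beta_0\|_2$. Lemma 3 follows. ∎

### A.5. Proof of Theorem 1

Write $\ell=\log(1+\sigma^4/\Lambda)$.

Suppose first that $\sigma^4\le\Lambda$. Then $\sigma^2\le L$ and $\Lambda\ell\ge\sigma^4\log2$, so $\Psi\ge\sigma^2/2$. Lemmas 2(a) and 3 bound the error by $C(1+\sigma^2)e^{\sigma^2/2}r_n\le Ce^{3\Psi}r_n$.

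If the estimator is set to zero, then $L<L_0$ or $\Psi=L$. Its error is at most $1=e^Lr_n\le e^{L_0}e^\Psi r_n$.

In the remaining case, $\ell\ge\log2$ and $\Psi=\sqrt{\Lambda\ell}<L$. For large $L_0$, we have $m\ge m_1$, $L^{1/3}\le m\le L$ and $m\le21\Psi/\log L$. Hence
$$
6\Psi\le m\log m\le21\Psi,\qquad\frac{\sqrt{\Lambda/\ell}}{21}\le d\le1+\frac\Psi{20\ell}\le\frac\Psi{10}.
$$
In particular $d\le(m\log m)/40$, so (4.2) applies. We bound its factors in turn.

First, $m^{13m}\le e^{C\Psi}$ and $e^{-md}\le r_n$. Second, $\sigma^2\le\sqrt\Lambda\,e^{\ell/2}$ gives $\sigma^2/d\le21\sqrt\ell\,e^{\ell/2}$, and so $\log(1+2\sigma^2/d)\le C\ell$. Since $\ell=\Psi^2/\Lambda\le\Psi$,
$$
(d+1)\log(1+2\sigma^2/d)\le C(2\ell+\Psi/20)\le C\Psi.
$$
Third, $\log(1+\sigma^2)\le C(\log\Lambda+\ell)\le C\Psi$. This proves the moment bound.

The probability bound follows from Markov's inequality, because $e^{-q}=\{k/(ep)\}^2$. The $l_1$ bound follows because $\widehat\beta-\beta_0$ has at most $2k$ nonzero entries. ∎

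### A.6. Proof of Lemma 4

All constants in this proof are absolute. Put $J=md$.

*A periodic function.* Let $A_d$ be the Taylor polynomial of $(2\pi)^{-1}\arcsin$ of order $d$. Its coefficients are nonnegative and sum to at most $1/4$. Thus $R(s)=A_d(\sin2\pi s)$ satisfies
$$
|R(s)|\le\tfrac14e^{2\pi d|\operatorname{Im}s|},\qquad R(y+w)=w+O(w^{d+1})\ \text{ as }w\to0,\quad y\in\mathbb Z. \tag{A.12}
$$
Let $\Phi(x)=R\{-m\log(2\cos x)\}$. This function is analytic for $|\operatorname{Re}x|<\pi/2$, where $\operatorname{Re}\cos x>0$. In that strip $|\Phi|\le e^{\pi^2J}$, and at its real points $|\Phi|\le1/4$.

*Approximation on the real line.* Let $\chi$ be the convolution of the indicator of $[0.95,1.45]$ with $J+1$ centered uniform densities of half-width $0.05/(J+1)$. Then $0\le\chi\le1$, $\chi=1$ on $[1,1.4]$, and $\chi$ is supported on $[0.9,1.5]$. Placing each derivative on a different uniform factor gives $|\chi^{(j)}|\le(40J)^j$ for $j\le J$.

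Cauchy's estimate with radius $0.05$ gives $|\Phi^{(j)}|\le e^{\pi^2J}(20J)^j$ on $[0.9,1.5]$ for $j\le J$. By Leibniz's rule, $|(\Phi\chi)^{(J)}|\le(C_3J)^J$ with $C_3=60e^{\pi^2}$.

Extend $\Phi\chi$ by zero to $[0,\pi]$, and then to an even $2\pi$-periodic function. Its $l$th cosine coefficient is at most $2(C_3J/l)^J$ in modulus. Truncation at $N=\lceil e^2C_3\rceil J$ therefore has uniform error at most
$$
2e^{-2J}N/(J-1)\le e^{-J}
$$
for large $J$. Write the truncated series as $\Pi(\cos x)$, where $\Pi$ is a real polynomial of degree at most $N$, and define
$$
F(s)=\Pi(e^{-s/m}/2).
$$

We have $|\Pi|\le1$ on $[-1,1]$. The maximum principle, applied to $e^{\pm iNx}\Pi(\cos x)$ as a polynomial in $e^{\pm ix}$, gives
$$
|\Pi(\cos x)|\le e^{N|\operatorname{Im}x|}\qquad(x\in\mathbb C). \tag{A.13}
$$
Since $|\cos x|\ge\sinh|\operatorname{Im}x|$, we also have $e^{|\operatorname{Im}x|}\le2|\cos x|+1$. Thus $|\Pi|\le3^N$ on the unit disk. Cauchy's estimate then gives $\sum_j|b_j|\le2\cdot3^N$.

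*Part (a).* Fix $y\ge0$ and $w\in\mathbb C$, and solve $\cos x=e^{-(y+w)/m}/2$.

If $|w|\le m/4$, the right side lies in the disk of radius $2/3$ and within $|w|/m$ of $e^{-y/m}/2$. On this disk the principal arccosine is 2-Lipschitz. We may therefore choose $x$ with
$$
|x-\arccos(e^{-y/m}/2)|\le2|w|/m. \tag{A.14}
$$
If $|w|>m/4$, then $|\operatorname{Im}x|\le\log(e^{|w|/m}+1)\le4|w|/m$.

In both cases, (A.13) gives $|F(y+w)|\le e^{4N|w|/m}$. For $a\ge1$, Cauchy's estimate with radius $am/(4N)$ gives $|F^{(a)}(y)|\le(4eN/m)^a$. Since $|F(y)|\le1$ and $N/m\le Cd$, part (a) follows.

*Part (b).* Let $\mathcal O$ be the complex $0.05$-neighborhood of $[0.9,1.5]$. The analytic function $\Pi(\cos x)-\Phi(x)$ is bounded by $e^{CJ}$ on the closure of $\mathcal O$, and by $e^{-J}$ on $[1,1.4]$.

Let $\eta_0$ be the continuous function that equals one on $[1,1.4]$, vanishes on $\partial\mathcal O$, and is harmonic in between. The maximum principle for subharmonic functions gives
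$$
\log|\Pi(\cos x)-\Phi(x)|\le-J\eta_0(x)+CJ\{1-\eta_0(x)\}.
$$
The function $\eta_0$ does not depend on $m$ or $d$. Hence the right side is at most $-J/2$ within some fixed distance of $[1,1.4]$.

For $0\le y\le m$, we have $\arccos(e^{-y/m}/2)\in[1,1.4]$. By (A.14), for large $m$,
$$
|F(y+w)-R(y+w)|\le e^{-J/2}\qquad(|w|\le1).
$$
Cauchy's estimate and (A.12) prove part (b). ∎

### A.7. Proof of Lemma 5

*Construction.* Take $F$ from Lemma 4. For $x=\pm1$, let $\nu_x$ be the signed measure with mass $b_j\exp(e^{x-j/m}-e^x)$ at $x-j/m$, for $0\le j\le N$. Then
$$
\int\pi_y(\theta)e^{w(\theta-x)}\,d\nu_x(\theta)=\pi_y(x)F(y+w). \tag{A.15}
$$

Let $\mu_0$ be uniform on $\{-1,1\}$. Let $\mu_1$ be uniform on the set of all points $\pm(x-j/m)$. This set has at most $4(N+1)$ elements, each of modulus at most $1+C_1d$. Put $\eta=e^{-md}$. Draw $\Theta$ from $\mu_0$ on an event $\mathcal A$ of probability $1-\eta$, and from $\mu_1$ otherwise. Then $\Theta$ is symmetric, $E\Theta^2\ge1-\eta\ge1/4$, and
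$$
Ee^{8|\Theta|}\le e^8+\eta e^{8+8C_1d}\le2e^8.
$$
Let $f_0$ be the density of $(1-\eta)(\nu_{-1}+\nu_1)/2$ with respect to the law of $\Theta$. Then
$$
\sup|f_0|\le4(N+1)\eta^{-1}\sum_j|b_j|\le e^{Cmd}.
$$
Set $f=f_0-Ef_0(\Theta)$. Since $EZ=0$, centering does not increase $\mathcal I$. It therefore suffices to bound $\mathcal I$ with $f_0$ in place of $f$.

*Reduction to a series.* Let $\varphi_\tau$ be the $N(0,\tau^2)$ density, and define
$$
\Xi_y(z)=\sum_{a\ge0}\frac{D_y^{(a)}(0)}{a!\,\tau^a}\mathrm{He}_a(z).
$$
For real $w$, put $z_x=(w-x)/\tau$. The Hermite generating function gives
$$
\varphi_\tau(w-\theta)=\varphi_\tau(w-x)\sum_{a\ge0}\frac{(\theta-x)^a}{a!\,\tau^a}\mathrm{He}_a(z_x).
$$
Together with the derivatives of (A.15) at zero, this yields
$$
\int\pi_y(\theta)\varphi_\tau(w-\theta)\,d\nu_x(\theta)=\pi_y(x)\varphi_\tau(w-x)\{\Xi_y(z_x)+z_x/\tau\}.
$$
Multiply by $(1-\eta)/2$, sum over $x$, and divide by the density of $(Y,\Theta+\tau Z)$. We obtain
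$$
E\{f_0(\Theta)-Z/\tau\mid Y,\Theta+\tau Z\}=E\{1_{\mathcal A}\,\Xi_Y(Z)-1_{\mathcal A^c}Z/\tau\mid Y,\Theta+\tau Z\}.
$$
The assumptions imply $\tau\ge1$. By Jensen's inequality,
$$
\mathcal I\le\eta+\max_{x=\pm1}\sum_y\pi_y(x)\,E\,\Xi_y(Z)^2,\qquad E\,\Xi_y(Z)^2=\sum_{a\ge0}\frac{D_y^{(a)}(0)^2}{a!\,\tau^{2a}}.
$$

*Bounding the series.* Note that $eC_1^2d/\tau^2=C_2d/\sigma^2\le1/2$. For $y\le m$, use Lemma 4(b) when $a\le d$. When $a>d$, use Lemma 4(a) and $a!\ge(d/e)^a$. This gives
$$
E\,\Xi_y(Z)^2\le e^{-md}\sum_{a\le d}\Big(\frac d{\tau^2}\Big)^a+\sum_{a>d}\Big(\frac{C_2d}{\sigma^2}\Big)^a\le2e^{-md}+\Big(\frac{C_2d}{\sigma^2}\Big)^d.
$$
For $y>m$, Lemma 4(a) gives $E\,\Xi_y(Z)^2\le\exp(C_1^2d^2/\tau^2)\le e^d$. Finally, $\sum_{y>m}\pi_y(\pm1)\le e^m/m!$. Adding these bounds proves the lemma. ∎

### A.8. Proofs of Theorem 2 and Corollary 1

All constants in the proof of Theorem 2 are absolute.

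*Reduction to testing.* There is a set $\mathcal U$ of $(k-1)$-sparse unit vectors in $\mathbb R^{p-1}$ with pairwise distances at least $1/2$, such that $|\mathcal U|\ge2$ and $\log|\mathcal U|\ge ck\log(ep/k)$. To see this, put $k'=k-1$ and $p'=p-1$. If $k'\le p'/4$, Lemma 4.10 of Massart (2007) provides at least $\exp\{ck'\log(p'/k')\}$ binary vectors of weight $k'$ with Hamming distances above $k'/2$, and we normalize them. Otherwise, take a maximal $1/2$-separated subset of the unit sphere of $\mathbb R^{k'}$, which has at least $\max(2,e^{ck'})$ points.

We use Theorem 2.5 of Tsybakov (2009) in the following form. Suppose that $M+1\ge3$ parameters are pairwise at least $2s$ apart. Suppose also that the Kullback–Leibler divergences of the corresponding laws from the first one are at most $(\log M)/16$. Then every estimator errs by at least $s$, with probability at least $1/4$, under one of these laws.

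Consider one-observation laws $\mathbb P_u$, for $u\in\mathcal U\cup\{0\}$, that satisfy (C1) and (C2) and have coefficients $\beta_u=(\text{constant},\delta u)$. It follows that, for a constant $c_0>0$,
$$
\max_u\mathrm{KL}(\mathbb P_u,\mathbb P_0)\le c_0r_n^2\quad\Longrightarrow\quad\mathcal R\ge\delta/16. \tag{A.16}
$$

*A baseline bound.* Take $X\sim N(0,I_p)$ and $\beta_u=(0,\delta u)$, with $\delta\le1$. Even when $X$ is observed, the divergence is $1-(1-\delta^2)e^{\delta^2/2}\le\delta^2$. Thus, for every $n$ and $\sigma$,
$$
\mathcal R\ge c\min(1,r_n). \tag{A.17}
$$

*The main family.* Let $\Theta$ be symmetric and let $f$ be bounded, with (4.3) satisfied. Put $\bar f=\max(1,\sup|f|)$, and suppose $\delta\bar f\le1/20$. With $\zeta\sim N(0,I_{p-1})$ independent of $\Theta$, define $X=(X_1,X_{-1})$ and $\beta_u$ by
$$
X_{-1}=\zeta+\delta f(\Theta)u,\qquad X_1=2(\Theta-\delta u^\top X_{-1}),\qquad\beta_u=(1/2,\ \delta u). \tag{A.18}
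$$
Then (C1) holds, $EX=0$, and $\beta_u^\top X=\Theta$ for every $u$.

To check (C2), let $v=(v_1,v')$ be a unit vector. Put $v''=v'-2\delta v_1u$, so that $\|v''\|_2\le1.1$. Then
$$
v^\top X=2v_1\Theta+v''^\top\zeta+\delta f(\Theta)\,v''^\top u.
$$
Hence $Ee^{4|v^\top X|}\le2e^8\cdot2e^{9.68}\cdot e^{0.22}\le e^{20}$. Moreover, $v^\top X$ is within $L^2$ distance $0.16$ of $2v_1\Theta+v'^\top\zeta$, whose $L^2$ norm is at least one. Thus $E(v^\top X)^2\ge1/2$.

*Its divergence.* Assume $\tau=\sigma/2\ge1$. Revealing $X_{-1}$ in place of $W_{-1}$ can only increase the divergence, so we treat $(Y,W_1,X_{-1})$ as the observation. Under $\mathbb P_0$, we have $W_1/2=\Theta+\tau Z$, and $X_{-1}$ is independent of $(\Theta,Y,Z)$. Put $\xi=u^\top X_{-1}$.

The likelihood ratio of $(\Theta,Y,W_1,X_{-1})$, for $u$ against $0$, is $e^\Upsilon$, where
$$
\Upsilon=\delta\xi\{f(\Theta)-Z/\tau\}-\frac{\delta^2}2\{f(\Theta)^2+\xi^2/\tau^2\}.
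$$
With $A=1+\xi^2+Z^2$, we have $|\Upsilon|\le2\delta\bar fA$. Therefore
$$
\big|e^\Upsilon-1-\delta\xi\{f(\Theta)-Z/\tau\}\big|\le C(\delta\bar f)^2A^2e^{2\delta\bar fA}.
$$
Since $\delta\bar f\le1/20$, the right side has $L^2$ norm at most $C(\delta\bar f)^2$.

The observed likelihood ratio is the conditional expectation of $e^\Upsilon$ given $(Y,W_1,X_{-1})$. Bounding the divergence by the chi-square distance gives
$$
\mathrm{KL}(\mathbb P_u,\mathbb P_0)\le2\delta^2\mathcal I+C\delta^4\bar f^4. \tag{A.19}
$$

*Choice of parameters.* The risk is nondecreasing in $\sigma$, since independent noise can be added to the data. Decreasing $\sigma$ if necessary, we may assume that
$$
\Psi=\sqrt{\Lambda\ell}\le L,\qquad\ell=\log(1+\sigma^4/\Lambda).
$$
Fix a small constant $\kappa\le1/8$. By (A.17), we may also assume that $\Psi$ exceeds a large constant depending on $\kappa$. Put $\ell_+=\max(1,\ell)$, and set
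$$
m=\lceil\Psi/\log\Psi\rceil,\qquad d=\lceil\kappa\Psi/\ell_+\rceil.
$$
We have $\Psi/\ell_+=\min(\Psi,\Lambda/\Psi)\ge\log\Psi$. Rounding up therefore at most doubles each quantity, and
$$
\kappa\Psi\le md\le\frac{4\kappa\min(\Psi^2,\Lambda)}{\log\Psi}\le8\kappa L. \tag{A.20}
$$
For the last inequality, treat $\Psi\le\sqrt L$ and $\Psi>\sqrt L$ separately.

Next, $\Psi/\sigma^2=\{\ell/(e^\ell-1)\}^{1/2}\le e^{-\ell/4}$. For small $\kappa$, it follows that $C_2d/\sigma^2\le e^{-1-\ell/4}$. Thus Lemma 5 applies, and
$$
(C_2d/\sigma^2)^d\le e^{-d\ell_+/4}\le e^{-\kappa\Psi/4}.
$$
Also $d\le\Psi/4$ and $e^m/m!\le(e^2/m)^m\le e^{-\Psi/2}$. With $c_1=\kappa/8$, Lemma 5 and (A.20) give, for small $\kappa$,
$$
\mathcal I\le5e^{-2c_1\Psi},\qquad\bar f\le e^{L/4}.
$$

Take $\delta=c_2r_ne^{c_1\Psi}$ with $c_2\le1/20$. Since $\Psi\le L$ and $c_1\le1/4$,
$$
\delta\bar f^2\le c_2e^{-L/2+c_1\Psi}\le c_2e^{-c_1\Psi}.
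$$
In particular, $\delta\bar f\le1/20$. By (A.19), the divergence is at most $C\delta^2e^{-2c_1\Psi}=Cc_2^2r_n^2$. For small $c_2$, (A.16) proves Theorem 2.

Parts (a)–(c) of Corollary 1 follow by evaluating (1.1). For part (d), (1.2) shows that $\mathcal R=r_n^{1-o(1)}$ if and only if $\Psi=o(L)$, that is, $\ell=o(L/\log L)$. The claim follows because $|\ell-2\log(1+\sigma^2)|\le\log(2\Lambda)=o(L/\log L)$. ∎

### A.9. Proof of Theorem 3

*Necessity.* Suppose $\sigma\ge1$. Use (A.18) with $f=0$, $\Theta$ uniform on $\{-1,1\}$ and $\delta\le1/20$, and reveal $\Theta$. Given $\Theta$, the count $Y$ is independent of $W$, and its law does not depend on $u$. The vector $W$ is conditionally normal with mean $(2\Theta,0)$ and covariance
$$
\Sigma_u=\sigma^2I_p+\begin{pmatrix}4\delta^2\|u\|_2^2&-2\delta u^\top\\-2\delta u&I_{p-1}\end{pmatrix}.
$$
The eigenvalues $\lambda_j$ of $\Sigma_0^{-1/2}(\Sigma_u-\Sigma_0)\Sigma_0^{-1/2}$ satisfy $\sum_j\lambda_j^2\le9\delta^2/\sigma^4\le1/4$. Hence the divergence is
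$$
\frac12\sum_j\{\lambda_j-\log(1+\lambda_j)\}\le\frac{5\delta^2}{\sigma^4}.
$$
By (A.16), $\mathcal R\ge c\min(1,\sigma^2r_n)$. Together with (A.17), this gives
$$
\mathcal R\ge c\min\{1,(1+\sigma^2)r_n\}
$$
for all $\sigma$, which proves necessity.

*Sufficiency.* The functions $e^{-\lambda}\lambda^y$, $y\ge0$, span a dense subspace of $C_0[0,\infty)$. Indeed, a finite signed measure that annihilates them has a Laplace transform whose derivatives at one all vanish, and so the measure is zero.

Fix $\varepsilon_0>0$. Multiply $\log\lambda$ by a continuous cutoff with values in $[0,1]$ and compact support in $(0,\infty)$, equal to one on a sufficiently large interval. Approximate the product uniformly from this subspace. We obtain a finitely supported function $h$, depending only on $\varepsilon_0$, with
$$
\Big|\theta-\sum_yh(y)\pi_y(\theta)\Big|\le\varepsilon_0e^{|\theta|}\qquad(\theta\in\mathbb R).
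$$

Take $\psi(y,z)=z-h(y)$. Then $\dot G=E(XX^\top)$, $\Gamma_0=\{\beta^\top X-h(Y)\}^2+\sigma^2$ and $\Gamma_1=1$. By (A.2) and (A.4), this residual is regular with
$$
\varepsilon=M_0\varepsilon_0,\qquad a_1=\alpha,\qquad a_2=M_0,\qquad V=C(\varepsilon_0)(1+\sigma^2).
$$
Lemma 3 gives $\mathcal R\le8M_0\varepsilon_0/\alpha+C'(\varepsilon_0)(1+\sigma^2)r_n$. If $(1+\sigma^2)r_n\to0$, take the upper limit and then let $\varepsilon_0\to0$. ∎
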